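# Training-Conditional Coverage Lower Bounds for Ridge and Support Vector Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For uniformly stable algorithms, weighted full conformal prediction and jackknife+ are known to have training-conditional coverage at the rate $n^{-1/2}$, with exponential confidence. The known bound grows with the dimension $p$ and is linear in a density bound $L$. We determine what remains when $L$ is large, for ridge regression with a fixed penalty on bounded data. Suppose that the likelihood ratio is at most $B$ and that $L$ is a sufficiently large power of $n$. Then the worst-case probability of undercovering by $\epsilon$ at some level has exact order $\min\{1,\sqrt{B/(n\epsilon^5)}\}$. The probability averaged over levels has exact order $\min\{1,\sqrt{B/(n\epsilon^3)}\}$. The rates are therefore $n^{-1/5}$ and $n^{-1/3}$, and the tails are polynomial. A one-way layout already loses $\sqrt{pB/n}$ in coverage for $p$ up to order $(n/B)^{1/3}$. For support vector regression, which is equally stable, the miscoverage can be close to one with probability close to the nominal level.

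## 1 Introduction

Conformal prediction turns a regression algorithm into a prediction set (Vovk et al., 2005). Let $\mathbf D_n=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, be the training data, and let $\hat C_\alpha$ be the set built from them at level $\alpha$. A user who trains once experiences the miscoverage rate
$$
P_e(\alpha):=\mathbb P\big(Y_{\rm test}\notin\hat C_\alpha(X_{\rm test})\,\big|\,\mathbf D_n\big).
$$
A *marginal* guarantee bounds the mean of $P_e(\alpha)$. A *training-conditional* guarantee bounds its upper tail.

Split conformal prediction has such a guarantee for every algorithm (Vovk, 2012). Bian and Barber (2023) showed that full conformal prediction and jackknife+ do not, using an unstable algorithm designed for the purpose, and suggested stability as a remedy. Positive results under stability are due to Steinberger and Leeb (2023), Liang and Barber (2023), Amann et al. (2023) and Amann (2025). These either inflate the prediction set or assume a density bound. Gibbs and Candès (2025) analyze full conformal prediction with ridge-type estimators in a high-dimensional asymptotic model.

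Pournaderi and Xiang (2026) treat covariate shift with likelihood ratio at most $B$. They assume uniform stability, a bi-Lipschitz parametrization and a bound $L$ on a residual density. Their main example is ridge regression in $\mathbb R^p$ with penalty $\lambda$. For it, their Theorems 4 and 6 give, with probability at least $1-\delta$,
$$
P_e(\alpha)\le\alpha+O\bigg(B\sqrt{\frac{\log(2/\delta)}n}+\frac L\lambda\sqrt{\frac{p\log(2p/\delta)}n}\bigg).\tag{1}
$$
The events in their proofs do not involve $\alpha$, so (1) holds at all levels simultaneously. Their bound for split conformal prediction, since sharpened by Pournaderi (2026), involves neither $p$ nor $L$.

A user can enforce stability through the choice of algorithm, but has no control over $L$. One might hope that the second term of (1) is unnecessary for an algorithm as regular as ridge regression. In this paper, we show that it cannot be dropped and find the rates that replace it. We construct examples in which both the root-$n$ rate and the logarithmic dependence on $1/\delta$ fail. We then prove matching upper bounds, which are free of $p$ and logarithmic in $L$. Finally, we show that these upper bounds depend on the loss function: support vector regression attains the worst case of Bian and Barber, although it is uniformly stable.

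## 2 Background and Related Work

### 2.1 Regularized regression

Let $\mathcal X$ be the unit ball of $\mathbb R^p$ and let $\mathcal Y=[-1,1]$. For a sample $S$ of size $N$, put
$$
\hat\beta(S)=\arg\min_\beta\ \frac1N\sum_{(x,y)\in S}\ell(y-x^\top\beta)+\lambda\|\beta\|_2^2,\qquad r_S(x,y)=y-x^\top\hat\beta(S).
$$
Ridge regression uses $\ell(r)=r^2$. Support vector regression (SVR) uses $\ell(r)=(|r|-\omega)_+$. For fixed $\lambda$, both are uniformly stable with constant $O(1/n)$ (Bousquet and Elisseeff, 2002). Being linear models, both also satisfy the bi-Lipschitz assumption of Pournaderi and Xiang.

### 2.2 Full conformal and jackknife+ under covariate shift

The training points are i.i.d. from $P=P_X\times P_{Y|X}$, and the test point is independent with law $Q=Q_X\times P_{Y|X}$. The ratio $v=dQ_X/dP_X$ is known. For a candidate $z=(x,y)$, let
$$
w_i=\frac{v(X_i)}{v(x)+\sum_jv(X_j)},\qquad
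S_i=\begin{cases}\mathbf D_n\cup z&\text{for full conformal},\\ \mathbf D_n\setminus Z_i&\text{for jackknife+}.\end{cases}
$$
Weighted full conformal prediction (Tibshirani et al., 2019) excludes $y$ from $\hat C_\alpha(x)$ when
$$
\sum_iw_i\mathbf 1\{|r_{S_i}(z)|>|r_{S_i}(Z_i)|\}\ge1-\alpha.\tag{2}
$$
Weighted jackknife+ (Barber et al., 2021; Prinster et al., 2022) excludes $y$ when, for one of the signs $\sigma=\pm1$,
$$
\sum_iw_i\mathbf 1\{\sigma\, r_{S_i}(z)>|r_{S_i}(Z_i)|\}\ge1-\alpha.\tag{3}
$$
Some authors make (3) strict for $\sigma=-1$, which changes nothing below. Note that (3) implies (2), and that $P_e(\alpha)$ is nondecreasing in $\alpha$.

### 2.3 Ties and noise sensitivity

It is well known that ties between counts can spoil the leave-one-out estimate of the majority rule. See Kearns and Ron (1999) for lower bounds on that estimate, and Nachum et al. (2025) for a detailed study of majority. Our ridge examples produce such ties among many groups inside a stable regression. Our SVR example implements the modular-sum construction of Bian and Barber (2023).

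The upper bounds use four known tools: rejection sampling as in Park et al. (2022), a covariance computation in the tradition of Rogers and Wagner (1978), the random partition argument of Peres (2004), and sensitivity bounds for polynomial threshold functions (Kane, 2014; OpenAI, 2026).

## 3 Conditional Coverage Lower Bounds

**Assumption 1 (Bounded likelihood ratio).** $Q\ll P$ and $dQ/dP\le B$.

**Assumption 2 (Bounded conditional density).** For every $x$, the law of $Y$ given $X=x$ has a density bounded by $L\ge1$.

Assumption 2 bounds the density of the absolute residual of any fixed predictor by $2L$, so it implies the density assumption behind (1). Let $\mathcal P(B,L)$ be the class of pairs $(P,Q)$, in any dimension, that satisfy both assumptions. We write
$$
m:=\frac nB,\qquad U(\epsilon):=\mathbb P\Big(\sup_{0<\alpha<1}\big(P_e(\alpha)-\alpha\big)>\epsilon\Big),\qquad A(\epsilon):=\int_0^1\mathbb P\big(P_e(\alpha)>\alpha+\epsilon\big)\,d\alpha .
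$$
The letters $c,C$ denote positive universal constants, and $c_\alpha>0$ depends only on $\alpha$. Every statement holds for both full conformal prediction and jackknife+. The case $B=1$ is that of no shift. The distributions in the lower bounds depend on $n$.

### 3.1 Ridge regression

The first example is a one-way layout with indicator features.

**Theorem 1 (Dependence on the dimension).** Let $\alpha\in(0,1)$, $\lambda\in(0,1]$ and $1/c_\alpha\le p\le c_\alpha m^{1/3}$. There is a pair in $\mathcal P(B,Cn)$ of dimension $p$ for which ridge regression satisfies
$$
\mathbb P\Big(P_e(\alpha)\ge\alpha+c_\alpha\sqrt{p/m}\Big)\ge\frac34 .
$$

At the largest permitted dimension, most training sets lose coverage of order $m^{-1/3}$. In higher dimension the tails also become polynomial.

**Theorem 2 (Polynomial tails).** Let $\lambda\in(0,1]$, $m\ge1/c$ and $0<\epsilon\le c$. For ridge regression, each of the following holds for some pair in $\mathcal P(B,Cn^2)$ of dimension at most $Cn^{4/3}$.

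1. $U(\epsilon)\ge c\min\{1,(m\epsilon^5)^{-1/2}\}$.
2. $A(\epsilon)\ge c\min\{1,(m\epsilon^3)^{-1/2}\}$.
3. For any prescribed $\alpha\in(0,1)$, provided $m\ge1/c_\alpha$ and $\epsilon\le c_\alpha$,
$$\mathbb P\big(P_e(\alpha)>\alpha+\epsilon\big)\ge c_\alpha\min\{1,(m\epsilon^3)^{-1/2}\}.$$

The example has $M$ groups, each carrying a centered indicator encoding of a categorical variable. Centering makes the residuals of a group increase with its sample size. A test point adds one to the size of its own group, so when two groups are tied, test points from either group rank above the other group. This costs coverage of order $1/M$ at the levels where the tie occurs. By a birthday calculation, some tie occurs with probability of order $\min\{1,M^2\sqrt{M/m}\}$.

The next theorem shows that this example is extremal.

**Theorem 3 (Matching upper bounds).** Let $n\ge2$, $\lambda\ge n^{-1/8}$ and $D=1+\log L/\log n$. Under Assumptions 1 and 2, in every dimension and for all $\epsilon>0$, ridge regression satisfies
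$$
U(\epsilon)\le\frac{CD}{\sqrt{m\epsilon^5}},\qquad A(\epsilon)\le\frac{CD}{\sqrt{m\epsilon^3}} .
$$

**Corollary 1 (Exact rates).** Let $n^{-1/8}\le\lambda\le1$, $Cn^2\le L\le n^{a}$, $m\ge1/c$ and $0<\epsilon\le c$. Up to constants depending only on $a$, ridge regression satisfies
$$
\sup_{\mathcal P(B,L)}U(\epsilon)\asymp\min\bigg\{1,\sqrt{\frac B{n\epsilon^5}}\bigg\},\qquad
\sup_{\mathcal P(B,L)}A(\epsilon)\asymp\min\bigg\{1,\sqrt{\frac B{n\epsilon^3}}\bigg\}.
$$

Thus, for small $\delta$, the least correction that is valid at all levels with confidence $1-\delta$ has order $\min\{1,(B/(n\delta^2))^{1/5}\}$.

**Remark 1.** Theorem 3 uses the recent proof of the asymptotic Gotsman–Linial conjecture (OpenAI, 2026), which is a preprint. Using Kane (2014) instead gives Corollary 1 up to a power of $\log n$. The lower bounds use neither result.

### 3.2 Support vector regression

**Theorem 4 (Failure of SVR).** Fix $\alpha,\eta\in(0,1)$, $\lambda\in(0,1]$ and $\omega\in(0,1/4]$. For either method and all sufficiently large $n$, there is a pair in $\mathcal P(1,n^{15})$ for which SVR satisfies
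$$
\mathbb P\big(P_e(\alpha)\ge1-\eta\big)\ge\alpha-\eta .
$$

Full conformal prediction has $\mathbb EP_e(\alpha)\le\alpha$, so this probability is at most $\alpha/(1-\eta)$ for every symmetric algorithm. In this sense SVR is as bad as any algorithm can be.

## 4 Discussion

**Comparison with the uniform stability bound.** Our examples satisfy all three assumptions of Pournaderi and Xiang, with $L$ polynomial in $n$. They are consistent with (1) and limit how far it can be improved. By Theorem 1, the factor $L\sqrt p$ cannot be replaced by any power of $\log(Lp)$. By Theorem 2, at confidence $1-c_\alpha m^{-1/2}$ the correction must be of constant order. Conversely, Theorem 3 improves on (1) at constant confidence when $B$ and $\lambda$ are fixed and $L\sqrt p\gg Dn^{3/10}$. Theorem 4 shows that this improvement does not extend to general regularized regression with a convex loss.

**Comparison with inflated sets.** Pournaderi and Xiang also derive a rate $n^{-1/5}$ from the results of Liang and Barber. That rate concerns inflated sets at one level, and its agreement with our exponent is a coincidence. Our examples rely on small differences between residuals, so they do not limit methods that inflate the set by a fixed amount.

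**What is not settled.** At a prescribed level and a fixed small $\epsilon$, Theorems 2 and 3 determine the worst-case failure probability, which has order $\sqrt{B/n}$. As $\epsilon\to0$, they leave a gap between the factors $\epsilon^{-3/2}$ and $\epsilon^{-5/2}$ at a prescribed level. We also do not remove $D$ from Theorem 3, or determine the rates for $L\ll n^2$.

## 5 Conclusion

We have found the worst-case training-conditional behavior of full conformal prediction and jackknife+ for ridge regression, both uniformly and on average over levels, when the density bound is a large power of the sample size. Both methods remain consistent, but converge more slowly than split conformal prediction and have polynomial tails. Covariate shift replaces $n$ by $n/B$. For SVR even consistency fails, so the stability constant alone does not determine the reliability of the uninflated sets.

## A Technical Lemmas

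### A.1 Background

The *average sensitivity* of a Boolean function on $\{0,1\}^k$ is the expected number of coordinates whose flip changes its value at a uniform input.

**Theorem 5 (OpenAI, 2026).** If $F$ is a real polynomial of degree at most $d$ on $\{0,1\}^k$, then $\mathbf 1\{F\ge0\}$ has average sensitivity at most $8d\sqrt k$.

For $k>1$, Kane (2014) gives the bound $\sqrt k\,(\log k)^{O(d\log d)}2^{O(d^2\log d)}$.

### A.2 Noise sensitivity and leave-one-out averages

Let $W=(W_1,\dots,W_s)$ have i.i.d. entries and let $k\ge1$ be an integer. Write $W^{[k]}$ for the result of resampling each entry independently with probability $1/k$. A function of $W$ has *degree at most $d$* if it is a sum of functions of at most $d$ entries each.

**Lemma 1.** If $F$ has degree at most $d$, then $\mathbf 1\{F(W)\ge0\}\ne\mathbf 1\{F(W^{[k]})\ge0\}$ with probability at most $8d/\sqrt k$.

**Proof:** Take independent copies $W^0,W^1$ of $W$ and a uniformly random map $b:[s]\to[k]$. For $\xi\in\{0,1\}^k$, put $W(\xi)_i=W_i^{\xi_{b(i)}}$. Given $W^0,W^1$ and $b$, the function $F(W(\xi))$ is a polynomial of degree at most $d$ in $\xi$. Let $\xi$ be uniform, and obtain $\xi'$ by flipping a uniformly chosen coordinate. Then $(W(\xi),W(\xi'))$ has the law of $(W,W^{[k]})$, and Theorem 5 applies. $\blacksquare$

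**Lemma 2.** Let $Z_0,\dots,Z_s$ be i.i.d. from $Q$, and let $f(z;z_1,\dots,z_s)\in\{0,1\}$ be symmetric in its last $s$ arguments. Put
$$
\bar f=\frac1{s+1}\sum_{i=0}^sf(Z_i;Z_{-i}),\qquad F_0=\int f(z;Z_{-0})\,dQ(z),\qquad \nu=\mathbb P\big(f(Z_0;Z_{-0})\ne f(Z_0;Z_{-0}^{[k]})\big).
$$
If $k\le4\epsilon s$, then $\mathbb E(|\bar f-F_0|-\epsilon)_+\le5\nu+1/(2\epsilon s)$.

**Proof:** Let $g(z;W)=\mathbb E[f(z;W^{[k]})\mid W]$ and $g_i=g(Z_i;Z_{-i})$. Let $G_i=\mathbb E_ig_i$, where $\mathbb E_i$ integrates over $Z_i$, and let $\bar g$ be the average of the $g_i$. Since $f$ is Boolean, $\mathbb E|f(Z_i;Z_{-i})-g_i|=\nu$. Hence
$$
\mathbb E\big|(\bar f-F_0)-(\bar g-G_0)\big|\le2\nu.\tag{4}
$$

Let $f=\sum_{T\subseteq[s]}f_T$ be the orthogonal Hoeffding decomposition in the last $s$ arguments, and put $\varrho=1-1/k$. Then $g=\sum_T\varrho^{|T|}f_T$ and $\nu=2\sum_T(1-\varrho^{|T|})\mathbb Ef_T^2$. Since $t\varrho^{2t}\le k(1-\varrho^t)$ for integers $t\ge0$,
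$$
I:=\sum_{j=1}^s\mathbb E(g_0-\mathbb E_jg_0)^2=\sum_T|T|\varrho^{2|T|}\,\mathbb Ef_T^2\le\frac{k\nu}2 .
$$
By symmetry, each term of the first sum equals $I/s$.

Put $h_i=g_i-G_i$, so that $\mathbb E_ih_i=0$. For $i\ne j$, Cauchy–Schwarz gives
$$
\mathbb Eh_ih_j=\mathbb E(h_i-\mathbb E_jh_i)(h_j-\mathbb E_ih_j)\le I/s .
$$
So the average of the $h_i$ has second moment at most $(1+I)/s$. Next, $G_i$ and $G_0$ are values of one symmetric function at samples that differ in one entry. Thus $\mathbb E(G_i-G_0)^2=2\mathbb E(G_0-\mathbb E_iG_0)^2\le2I/s$. Together these bounds give
$$
\mathbb E(\bar g-G_0)^2\le\frac{2+6I}s\le\frac{2+3k\nu}s .
$$
Now use (4) and $(|x|-\epsilon)_+\le x^2/(4\epsilon)$. $\blacksquare$

### A.3 Ties between counts

**Lemma 3.** Let $K_1,\dots,K_M$ count $M\ge2$ disjoint events in $n$ i.i.d. trials. Suppose that each count has mean $\mu$, with $M\mu\le n/2$. Order the counts as $K_{(1)}\ge\dots\ge K_{(M)}$, and put
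$$
J=\{j<M:K_{(j)}=K_{(j+1)}\},\qquad\mathcal G=\Big\{\sum_a|K_a-\mu|\le\mu/16\Big\}.
$$
If $M^2\le c_0\mu$ for a sufficiently small $c_0$, then:

- (a) $\mathbb P(\mathcal G^c)\le16M/\sqrt\mu$, and $\mathbb P(|K_a-K_b|\le1,\ \mathcal G)\le C/\sqrt\mu$ for $a\ne b$;
- (b) $\mathbb E\big[|J|\mathbf 1_{\mathcal G}\big]\ge cM^2/\sqrt\mu$;
- (c) $\mathbb P(J\ne\emptyset,\ \mathcal G)\ge cM^2/\sqrt\mu$, provided also $M^4\le c_0\mu$.

**Proof:** The first bound in (a) is Markov's inequality.

Reveal the counts one at a time, in any order. Suppose that those already revealed are each at most $17\mu/16$, as they are on $\mathcal G$. The next count is then binomial with at least $n/3$ trials and success probability in $[\mu/n,1/2]$. Its variance is at least $\mu/6$, so its atoms have mass at most $C/\sqrt\mu$. This proves (a).

Write $E_{ab}=\{K_a=K_b\}\cap\mathcal G$. For two distinct pairs, the intersection $E_{ab}\cap E_{a'b'}$ requires two counts to equal earlier ones. Its probability is therefore at most $C/\mu$.

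For a lower bound, consider the event that $K_1+K_2$ is even and
$$
|K_1+K_2-2\mu|+\sum_{a\ge3}|K_a-\mu|\le\mu/16 .
$$
The parity condition has probability $\frac12(1+(1-4\mu/n)^n)\ge\frac12$. By Markov's inequality, the whole event has probability at least $1/4$. Given $K_1+K_2=2t$ and the other counts, $K_1$ is $\mathrm{Bin}(2t,1/2)$, so it equals $t$ with probability at least $1/(2\sqrt t)$. Hence $\mathbb P(E_{ab})\ge c/\sqrt\mu$.

Bonferroni's inequality now bounds the probability in (c) below by $cM^2/\sqrt\mu-CM^4/\mu$, which proves (c).

A class of $t$ equal counts contributes $t-1\ge\binom t2-\binom t3$ to $|J|$. So $\mathbb E[|J|\mathbf 1_{\mathcal G}]\ge cM^2/\sqrt\mu-CM^3/\mu$, which proves (b). $\blacksquare$

## B Proofs of the Lower Bounds for Ridge Regression

### B.1 The common design

Multiplying all covariates by $\sqrt\lambda\le1$ turns an example for penalty $1$ into an example for penalty $\lambda$ with the same residuals. We therefore take $\lambda=1$.

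Fix $M$, $\theta\in(0,1/2]$ and $h\in[0,1-\theta]$. Under $Q$, a point is of one of three kinds:

- with probability $\theta/M$ for each $a\in[M]$, it lies in *group $a$* and has response $1/2$;
- with probability $h$, it is the *high* point $(0,0.9)$;
- otherwise it is the *low* point $(0,0)$.

The covariates of different groups lie in orthogonal subspaces and are specified below. Let $x_*$ be a unit vector orthogonal to all of them, and set
$$
P=B^{-1}Q+(1-B^{-1})\,\delta_{(x_*,0)} .
$$
Then $v(x_*)=0$, and $v=B$ on the support of $Q_X$.

Let $K_a$, $K_H$ and $K_Q$ count the training points in group $a$, the high training points, and the training points other than $x_*$. Their means are $\mu:=\theta m/M$, $hm$ and $m$. The law of $(K_1,\dots,K_M)$ does not depend on $h$.

Say that a test point $z$ *beats* $Z_i$ if $r_{S_i}(z)>|r_{S_i}(Z_i)|$. Let $\mathcal A$ be a set of groups. Suppose that $z$ beats every training point of positive weight, except possibly the high points and those in the groups of $\mathcal A$. By (2) and (3), both methods exclude $z$ whenever
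$$
K_H+\sum_{b\in\mathcal A}K_b+1\le\alpha K_Q.\tag{5}
$$
In both examples the group residuals lie in $[1/4,0.6]$. Hence group points beat low points, and high points beat both other kinds.

To meet Assumption 2, add independent uniform noise on $[0,\tau]$ to every response, which gives $L=1/\tau$. The ridge estimate is linear in the responses and satisfies $\|\hat\beta\|_2\le\max_i|y_i|$. So each residual moves by at most $2\tau$, and every comparison that holds with margin at least $5\tau$ survives. It therefore suffices to work without noise and record the margins.

Throughout, $N=n\pm1$ is the size of the fitted sample $S_i$, and $k_a$ is the size of group $a$ in it. If $z$ is in group $a$ and $Z_i$ is in group $b\ne a$, then for both methods
$$
k_a-k_b=K_a-K_b+1.\tag{6}
$$

### B.2 Proof of Theorem 1

Take $M=p-1$ and $\theta=\min\{\alpha,1-\alpha\}/2$. Give group $a$ the covariate $e_a$. Its residual is $N/(2(N+k_a))$. By (6), a test point in group $a$ beats all of group $b$ whenever $K_b\ge K_a+2$. The margin is at least $1/(8N)$, so $L=Cn$ suffices.

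By Lemma 3(a), the expected number of pairs of counts that differ by at most one, on $\mathcal G$, is at most $CM^2/\sqrt\mu$. Averaging over $j$ gives a deterministic $j\in[M/4,3M/4]$ such that the $j$th and $(j+1)$th smallest counts differ by at least two, except with probability $CM/\sqrt\mu$. This probability is at most $1/8$ when $p\le c_\alpha m^{1/3}$. Let $\mathcal A$ consist of the $j$ smallest groups, and set
$$
\epsilon=\frac{M\sqrt\mu}{96m}=\frac1{96}\sqrt{\frac{\theta M}m},\qquad h=\alpha+\epsilon-\frac{\theta j}M .
$$
Since $\epsilon\le\theta$, we have $h\in[0,1-\theta]$.

Put $W=\sum_a|K_a-\mu|$. Each $K_a$ has variance at least $\mu/2$ and fourth central moment at most $4\mu^2$. Hölder's inequality therefore gives $\mathbb EW\ge M\sqrt\mu/6$. The Efron–Stein inequality gives $\operatorname{Var}W\le4M\mu\le4m$. By Chebyshev's inequality, with probability at least $7/8$ all four of $W$, $\sum_aK_a$, $K_H$ and $K_Q$ lie within $12\sqrt m$ of their means.

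Let $\bar K$ be the average group count. The sum of $\bar K-K_a$ over the $t$ smallest groups is concave in $t$. It vanishes at $t=0$ and $t=M$, and its maximum is $\frac12\sum_a|K_a-\bar K|$. At $t=j$ it is thus at least $\frac18\sum_a|K_a-\bar K|$. On the last event, it follows that
$$
K_H+\sum_{b\in\mathcal A}K_b+1-\alpha K_Q\le hm+j\mu-\alpha m-\frac{M\sqrt\mu}{48}+C\sqrt m=\sqrt m\Big(C-\frac{\sqrt{\theta M}}{96}\Big).
$$
This is negative when $p\ge1/c_\alpha$.

Hence, with probability at least $3/4$, criterion (5) excludes all high test points and all test points in the groups of $\mathcal A$. Their total probability is $h+\theta j/M=\alpha+\epsilon$. $\blacksquare$

### B.3 Proof of Theorem 2

**The fit.** Let $q=16n$. A point of group $a$ falls in a uniformly chosen *cell* $u\in[q]$ and has covariate
$$
x_{au}=e_{au}-\frac1q\sum_{u'}e_{au'} .
$$
The dimension is $Mq+1$, and $x_{au}^\top x_{au'}=\mathbf 1\{u=u'\}-1/q$.

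Let $k_{au}$ be the cell counts in the fitted sample and $r_{au}$ the cell residuals. The normal equations $N\hat\beta=\sum_ix_ir_i$ give
$$
r_{au}=\frac12-\frac{k_{au}r_{au}}N+\frac1{qN}\sum_{u'}k_{au'}r_{au'} .
$$
Solving them, we obtain
$$
r_{au}=\frac N{N+k_{au}}\cdot\frac1{2(1-t_a/q)},\qquad t_a:=\sum_u\frac{k_{au}}{N+k_{au}}\in[0,1].\tag{7}
$$

Let $\mathcal C$ be the event that at most $(n-1)/2$ ordered pairs of distinct training points share a cell. Given all the counts $K_a,K_H,K_Q$, the expected number of such pairs is at most $n(n-1)/q$. So $\mathcal C$ has conditional probability at least $7/8$.

Suppose that $\mathcal C$ holds and that the test point $z$ lies in an empty cell of group $a$. For every group $b$ and every fitted sample $S_i$,
$$
(N+1)t_b=k_b-\sum_u\frac{k_{bu}(k_{bu}-1)}{N+k_{bu}}\in\big[k_b-\tfrac12,\ k_b\big].
$$
Let $Z_i$ lie in a group $b\ne a$ with $K_b\le K_a$. By (6), $t_a-t_b\ge1/(2(N+1))$. The first factor in (7) is at least as large for $z$ as for $Z_i$. Indeed, the cell count of $z$ is $0$ for jackknife+, while for full conformal it is $1$ and that of $Z_i$ is at least $1$. Therefore $z$ beats $Z_i$ with margin at least $1/(8q(N+1))$, and $L=Cn^2$ suffices.

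**The cost of a tie.** Use the notation of Lemma 3, and assume $M^2\le c_0\mu$, with $c_0$ sufficiently small in terms of $\theta$. Let
$$
\mathcal H=\mathcal C\cap\{|K_H-hm|\le\mu/8\}\cap\{|K_Q-m|\le\mu/8\}.
$$
Condition on group counts that lie in $\mathcal G$. Then $K_H$ and $K_Q-\sum_aK_a$ are binomial with variance at most $2m$. The conditional means of $K_H$ and $K_Q$ are within $\mu/16$ of $hm$ and $m$. Since $m/\mu^2\le c_0/\theta$, Chebyshev's inequality gives
$$
\mathbb P(\mathcal H\mid K_1,\dots,K_M)\ge\tfrac12\quad\text{on }\mathcal G.\tag{8}
$$

Suppose that $\mathcal G\cap\mathcal H$ holds, that $j\in J$, and that
$$
\alpha\in I_j:=\Big[h+\frac\theta M\big(j+\tfrac12\big),\ h+\frac\theta M\big(j+\tfrac34\big)\Big].
$$
Let $a$ be one of the $j+1$ largest groups. Because $K_{(j)}=K_{(j+1)}$, at most $j-1$ groups are strictly larger than $a$. So a test point in an empty cell of $a$ beats all groups outside a set $\mathcal A$ of size at most $j$, which consists of $a$ and the strictly larger groups. Criterion (5) holds, since
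$$
K_H+\sum_{b\in\mathcal A}K_b+1\le hm+j\mu+\frac{3\mu}{16}+1\le\alpha m-\frac\mu8\le\alpha K_Q .
$$
High test points are excluded as well. The occupied cells have total probability at most $n\theta/(Mq)=\theta/(16M)$. Consequently,
$$
P_e(\alpha)\ge h+\frac\theta M\Big(j+\frac{15}{16}\Big)>\alpha+\frac\theta{8M}.\tag{9}
$$

**Choice of parameters.** For part 1, take $\theta=1/2$, $h=0$ and
$$
M=\big\lfloor\min\{\theta/(8\epsilon),\,(c_0\theta m)^{1/5}\}\big\rfloor .
$$
The hypotheses give $M\ge2$ and $M^4\le c_0\mu$. By (8), (9) and Lemma 3(c), $U(\epsilon)\ge cM^{5/2}/\sqrt m$, which is the claim.

For part 2, replace the exponent $1/5$ by $1/3$. The intervals $I_j$ are disjoint and have length $\theta/(4M)$. So Lemma 3(b) gives
$$
A(\epsilon)\ge\frac\theta{8M}\,\mathbb E\big[|J|\mathbf 1_{\mathcal G}\big]\ge\frac{cM^{3/2}}{\sqrt m}.
$$

For part 3, take $\theta=\min\{\alpha,1-\alpha\}$ and define $M$ with the exponent $1/3$. By Lemma 3(b), some deterministic $j<M$ has $\mathbb P(j\in J,\ \mathcal G)\ge cM/\sqrt\mu$. This choice does not depend on $h$, so we may now set $h=\alpha-\theta(j+\frac12)/M\in[0,1-\theta]$. Then $\alpha\in I_j$, and (8) and (9) finish the proof. $\blacksquare$

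## C Proof of Theorem 3

We prove that, for $0<\epsilon<1$,
$$
\mathbb E\int_0^1\big(P_e(\alpha)-\alpha-\epsilon\big)_+\,d\alpha\le\frac{CD}{\sqrt{m\epsilon}}.\tag{10}
$$
Markov's inequality then bounds $A(2\epsilon)$ as claimed. If $P_e(\alpha_0)>\alpha_0+2\epsilon$ for some $\alpha_0$, monotonicity shows that the integral over $[\alpha_0,\alpha_0+\epsilon]$ is at least $\epsilon^2/2$. This gives the bound on $U(2\epsilon)$.

We may assume that $m\epsilon$, and hence $n$, exceeds a large constant, since otherwise (10) is trivial. Put
$$
u_i(z)=\mathbf 1\{|r_{S_i}(Z_i)|\ge|r_{S_i}(z)|\},\qquad\pi(z)=\frac{\sum_iv(X_i)u_i(z)}{\sum_iv(X_i)},
$$
with $0/0=0$. By (2), exclusion of $z$ implies $\pi(z)\le\alpha$. So it suffices to bound $\mathbb E\Phi(\pi)$, where
$$
\Phi(\pi):=\int_0^1\big(Q(\pi\le\alpha)-\alpha-\epsilon\big)_+\,d\alpha .
$$
The functional $\Phi$ is $1$-Lipschitz with respect to $L^1(Q)$. We use this to modify $\pi$ twice.

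**A polynomial approximation.** Let $\Sigma=\mathbb E_PXX^\top$. For a sample of size $N=n\pm1$, let $\hat\Sigma$ and $\hat g$ be the averages of $xx^\top$ and $xy$. Put
$$
E=(\lambda I+\Sigma)^{-1}(\Sigma-\hat\Sigma),\qquad\tilde\beta=\sum_{t<d}E^t(\lambda I+\Sigma)^{-1}\hat g,\qquad d=\Big\lceil16+\frac{8\log L}{\log n}\Big\rceil .
$$
Then $\tilde\beta$ is a symmetric function of the sample of degree at most $d$, and $\hat\beta-\tilde\beta=E^d\hat\beta$. Define $\tilde r$, $\tilde u_i$ and $\tilde\pi$ by using $\tilde\beta$ in place of $\hat\beta$.

For the sample $\mathbf D_n$, we have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/n$. So $\|\hat\Sigma-\Sigma\|\le n^{-1/4}/2$ with probability at least $1-4/\sqrt n$. On this event, every sample obtained by adding or deleting one point has $\|E\|\le n^{-1/8}$. Since $\|\hat\beta\|_2\le1/\lambda\le n$, all such samples satisfy
$$
\|\hat\beta-\tilde\beta\|_2\le n^{1-d/8}\le\gamma:=\frac1{nL}.
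$$

On the same event, $u_i(z)\ne\tilde u_i(z)$ forces one of the two numbers $r_{S_i}(z)\pm r_{S_i}(Z_i)$ into $[-2\gamma,2\gamma]$. Given $\mathbf D_n$ and $x$, each of these numbers is affine in $y$, with slope at least $1-2/(N\lambda)\ge1/2$. By Assumption 2, this happens with conditional probability at most $16L\gamma$. Hence
$$
\mathbb E\|\pi-\tilde\pi\|_{L^1(Q)}\le\frac4{\sqrt n}+\frac{16}n.\tag{11}
$$

**Removing the weights.** Accept each index $i$ independently with probability $v(X_i)/B$. The number $K$ of accepted indices is $\mathrm{Bin}(n,1/B)$. Let $\pi^\circ(z)$ be the plain average of $\tilde u_i(z)$ over the accepted indices. All fits still use the rejected points.

Given $\mathbf D_n$ and $z$, the variable $K(\pi^\circ(z)-\tilde\pi(z))$ is a sum of independent terms. It has mean zero and variance at most $\sum_iv(X_i)/B$, and the expectation of this bound is $m$. Therefore
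$$
\mathbb E\|\tilde\pi-\pi^\circ\|_{L^1(Q)}\le\mathbb P(K<m/2)+\frac2{\sqrt m}\le\frac4m+\frac2{\sqrt m}.\tag{12}
$$

From now on, condition on the set of accepted indices, with $K\ge m/2$, and on the rejected points. The accepted points are then i.i.d. from $Q$. We omit the rejected points from the notation and put $k=\lceil\epsilon K\rceil\le4\epsilon(K-1)$. By (11) and (12), it remains to show that the conditional mean of $\Phi(\pi^\circ)$ is at most $Cd/\sqrt k$.

**Jackknife+.** Label the accepted points $Z_0,\dots,Z_{K-1}$. For fixed $z$, apply Lemma 2 with $s=K-1$ to
$$
f(z';W)=\mathbf 1\{\tilde r_W(z')^2-\tilde r_W(z)^2\ge0\}.
$$
Here $\bar f=\pi^\circ(z)$, and Lemma 1 gives $\nu\le16d/\sqrt k$.

The function $F_0(z)$ is the $Q$-probability that the score $|\tilde r_{Z_{-0}}|$ is at least its value at $z$. Hence $Q(F_0\le t)\le t$ for all $t\ge0$, and
$$
Q(\pi^\circ\le\alpha)\le\alpha+\epsilon+Q(\pi^\circ\le\alpha<F_0-\epsilon).
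$$
Integrating over $\alpha$ and applying Lemma 2, we get
$$
\mathbb E\Phi(\pi^\circ)\le\int\mathbb E\big(F_0(z)-\pi^\circ(z)-\epsilon\big)_+\,dQ(z)\le\frac{80d}{\sqrt k}+\frac1{\epsilon K}.
$$

**Full conformal.** Label the accepted points $W=(Z_1,\dots,Z_K)$, and draw an independent $Z_0\sim Q$. For fixed $\alpha$, apply Lemma 2 with $s=K$ to
$$
f(z;W)=\mathbf 1\{\pi^\circ(z;W)\le\alpha\},
$$
and write $\nu_\alpha$ for the corresponding $\nu$. Here $F_0=Q(\pi^\circ\le\alpha)$.

All $K+1$ terms of $\bar f$ use the same fit. The $i$th term equals one only if at most $\alpha K$ of the other $K$ points have an absolute residual at least that of $Z_i$. At most $\alpha K+1$ indices have this property, so $\bar f\le\alpha+1/K$. Lemma 2 then yields
$$
\mathbb E\Phi(\pi^\circ)\le5\int_0^1\nu_\alpha\,d\alpha+\frac2{\epsilon K}.
$$
Moreover,
$$
\int_0^1\nu_\alpha\,d\alpha=\mathbb E\big|\pi^\circ(Z_0;W)-\pi^\circ(Z_0;W^{[k]})\big| .
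$$
This is at most the probability that resampling changes $\tilde u_1(Z_0)$. The point $Z_1$ is resampled with probability $1/k$. Given $Z_0$ and $Z_1$, the indicator $\tilde u_1(Z_0)$ thresholds a function of degree at most $2d$ in the other points. By Lemma 1, the integral is at most $1/k+16d/\sqrt k$. This proves (10). $\blacksquare$

## D Proof of Theorem 4

As in Appendix B.1, take $\lambda=1$. Let $N=n+1$ for full conformal and $N=n-1$ for jackknife+. Choose integers $1\le k<M$ with $\alpha-\eta/2<k/M<\alpha$. These stay fixed as $n\to\infty$.

**The distribution.** For $a,b\in\{0,\dots,M-1\}$ and $t\in\mathbb Z$, put
$$
g_{ba}=a+M\mathbf 1\{a=b\},\qquad
\psi_b(t)=\begin{cases}\mathbf 1\{(t-b)\bmod M<k\}&\text{for full conformal},\\ \mathbf 1\{(t+b)\bmod M\ge k\}&\text{for jackknife+}.\end{cases}
$$
Let $g_a=(g_{ba})_b\in\mathbb R^M$ and $c_{bt}=1+\psi_b(t)-\psi_b(t+1)\ge0$. Note that $\sum_b\psi_b(t)$ does not depend on $t$.

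We take $P=Q$. With probability $1-\eta/2$, a point is a *main point*. It then has a uniform type $a\in\{0,\dots,M-1\}$ and an independent uniform label $u\in[q]$, where $q=n^3$. For any sample, define the sums over its main points
$$
R=\sum_ia_i,\qquad T_b=\sum_ig_{ba_i}.
$$
Then $T_b\equiv R\pmod M$. Let $J_b$ be the set of integers within $n^{2/3}$ of the mean of $T_b$ for $\mathbf D_n$. With $\kappa=n^{-3}$, the covariate of a main point is
$$
x_{au}=\kappa\bigg(\sum_b\sum_{j\in J_b}\sqrt{c_{bj}}\,g_{ba}\,e_{bj}\ \oplus\ \sqrt q\;g_a\otimes\Big(e_u-\frac1q\sum_{u'}e_{u'}\Big)\bigg).
$$
Its norm is $o(1)$. Its response $y_a=1/2+o(1)$ is specified below.

The remaining probability $\eta/2$ is spread uniformly over the $O(n^{2/3})$ *constraint points*
$$
\Big(e_{bj},\ \frac{\kappa\sqrt{c_{bj}}\,j}{2N}+\omega\Big),\qquad\Big(e_{bj},\ \frac{\kappa\sqrt{c_{bj}}\,(j+1)}{2N}-\omega\Big),\qquad j\in J_b .
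$$

**The fit.** Consider a sample of size $N$ that contains every constraint point and has $T_b\in J_b$ for all $b$. Write $[t]_j$ for the projection of $t$ onto $[j,j+1]$. We claim that
$$
\hat\beta_{bj}=\frac{\kappa\sqrt{c_{bj}}\,[T_b]_j}{2N},
$$
and that the second component of $\hat\beta$ is $1/(2N)$ times the sum of the second components of the main covariates.

By strong convexity, it suffices to check that $2N\hat\beta=\sum_i\sigma_ix_i$ for some subgradients $\sigma_i\in\partial\ell(r_i)$. The proposed $\hat\beta$ has norm $o(1)$, so main points have residual above $\omega$ and $\sigma_i=1$. Constraint points have $|r_i|\le\omega$, so $\sigma_i=0$ is always allowed for them. In coordinate $(b,j)$ they must supply $\kappa\sqrt{c_{bj}}([T_b]_j-T_b)$, which is $o(1)$.

If this amount is positive, then $[T_b]_j=j$. The first constraint point then has residual exactly $\omega$ and may take any $\sigma_i\in[0,1]$. If the amount is negative, the second constraint point has residual $-\omega$ and may take any $\sigma_i\in[-1,0]$. This proves the claim.

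Comparing increments shows that, for $t\in J_b$,
$$
\sum_{j\in J_b}c_{bj}[t]_j=C_b+t-\psi_b(t)
$$
with a constant $C_b$. The second component contributes $\frac{\kappa^2}{2N}\sum_ig_a^\top g_{a_i}(q\mathbf 1\{u_i=u\}-1)$ to the prediction at $x_{au}$. Since $\sum_ig_a^\top g_{a_i}=\sum_bg_{ba}T_b$, the terms linear in $T_b$ cancel, leaving
$$
x_{au}^\top\hat\beta=\frac{\kappa^2}{2N}\bigg(\sum_bg_{ba}C_b-a\sum_b\psi_b(R)-M\psi_a(R)+q\sum_{i:u_i=u}g_a^\top g_{a_i}\bigg).
$$

Suppose that the labels of the training points and the test point are all distinct. In the comparisons (2) and (3), the last sum then equals $\|g_a\|_2^2$ for full conformal and $0$ for jackknife+. Every term in the bracket other than $M\psi_a(R)$ is thus a constant of size $O(n^3)$ that depends only on $a$. We absorb these constants into $y_a$. The residual of a main point of type $a$ becomes
$$
\frac12+\frac{\kappa^2M}{2N}\,\psi_a(R),\tag{13}
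$$
where $R$ refers to the fitted sample.

**The failure event.** With probability $1-o(1)$, the training data have the following properties:

- all labels are distinct;
- every constraint point occurs at least twice;
- every $T_b$ is within $n^{2/3}/2$ of its mean;
- every type occurs at most $n/M$ times.

On this event, (13) applies to every $S_i$, for every main test point with a new label. Let $R_0$ be the sum of the types in $\mathbf D_n$. It is uniform modulo $M$ whenever a main point is present. So the listed properties and the condition $R_0\bmod M<k$ hold together with probability at least $k/M-o(1)\ge\alpha-\eta$.

Assume that they hold, and take a main test point of type $a$ with a new label. It beats all constraint points, since $\omega\le1/4$. Now compare it with a training point of type $b$.

- For full conformal, $R=R_0+a$ and $\psi_a(R)=1$. Moreover, $\psi_b(R)=0$ for all but $k$ values of $b$.
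- For jackknife+, $R=R_0-b$ and $\psi_b(R)=0$. Moreover, $\psi_a(R)=1$ for all but $k$ values of $b$.

In either case the test point beats all but at most $kn/M$ training points. Since $kn/M+1\le\alpha(n+1)$ for large $n$, it is excluded. Therefore $P_e(\alpha)\ge1-\eta/2-n^{-2}\ge1-\eta$.

**The density bound.** Add independent uniform noise on $[0,\tau]$ to the responses, with $\tau=n^{-15}$. The objective changes uniformly by at most $\tau$, so strong convexity shows that $\hat\beta$ moves by at most $\sqrt{2\tau}$. Each residual thus moves by $O(n^{-15/2})$, whereas the margin in (13) has order $n^{-7}$. All the comparisons above persist, and $L=n^{15}$. $\blacksquare$
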